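\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ADE}{\mathrm{ADE}}
\newcommand{\LADE}{\mathrm{LADE}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Complier Effects under Unknown Interference\\ and Dependent Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoshino and Yanagi (2024) identify average effects for compliers under network interference of unknown form and show that their estimators are asymptotically normal. Both results assume mutually independent instruments, and other designs were left open. We remove this assumption. For an arbitrary design, a locally reweighted Wald ratio recovers the same complier effect up to an explicit error, which is zero if either the design or the interference is local. We then prove asymptotic normality for every design that satisfies two conditions, one on the zeros of a generating polynomial and one on conditional laws. Neither condition involves the network, and neither can be deleted. The class includes complete, stratified, matched-pair and two-stage randomization with bounded clusters, instruments driven by shared shocks, and weakly interacting Markov random fields. Dependence may have either sign, and interference may have unbounded range.
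\end{abstract}

\noindent{\it Keywords:} dependent assignment, instrumental variables, local average treatment effect, network interference, zero-free polynomials.

\section{Introduction}

In many field experiments, participants influence one another and some of them decline the treatment they are offered. The assignment can then serve as an instrumental variable (IV), but it may move the take-up and the outcomes of other units in ways that the researcher cannot specify.

Hoshino and Yanagi (2024), henceforth HY, developed a theory for this situation on a single large network. They show that a Wald ratio identifies the local average direct effect (LADE) for compliers (HY Theorem 3.1), and that its sample version is asymptotically normal when interference decays with distance (HY Theorem 4.2). Both theorems assume that the IVs are mutually independent, and HY pose the treatment of other assignment mechanisms as an open problem.

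The restriction matters because experimenters commonly fix the number of assigned units, overall or within strata. The school experiment of Paluck et al.\ (2016), which HY reanalyze, was block randomized. Dependence creates two difficulties. First, a unit's IV carries information about its neighbors' IVs, so the Wald ratio mixes direct effects with spillovers. Second, the dependence created by a design need not decay along the network. Two members of a matched pair can be arbitrarily far apart, and limit theorems based on network distance then do not apply.

This paper extends both theorems to dependent IVs, with the same target parameter and the same compliance assumptions. We weight each unit by the probability of its IV given the IVs within a radius $r$. Theorem \ref{thm:id} bounds the identification error of the resulting Wald ratio under an arbitrary design. Our main result, Theorem \ref{thm:main}, establishes asymptotic normality for a class of designs defined without reference to the network. In particular, HY's estimator remains valid under complete randomization. It can be inconsistent under stratification, and reweighting repairs it. The theorem also dispenses with identically distributed exposures, and on networks of polynomial or exponential growth it needs less decay of interference than HY do.

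The proof has two ingredients. The first shows that if the generating polynomial of a design has no zeros in a polydisc, then the moment generating function of every bounded local statistic has no zeros in a disc. This yields normality at each fixed radius. The second is a variance inequality that controls the contribution of all larger radii.

\paragraph{Related literature}
The decay condition is a version of the approximate neighborhood interference (ANI) of Leung (2022). That paper, HY, and Gao and Ding (2025) rely on the limit theory of Kojevnikov et al.\ (2021), in which dependence fades with network distance. Jiang et al.\ (2025) dispense with distance by using functional dependence on underlying shocks. Imai et al.\ (2021) treat noncompliance in two-stage experiments with interference confined to clusters.

The closest result for dependent designs that we know is due to He and Tchetgen Tchetgen (2026). They use Stein's method to prove normality in two-stage experiments with Bernoulli, complete or stratified randomization, assuming that interference stops at a known neighborhood. They allow growing clusters and develop refined variance estimators, which we do not. We allow interference of unbounded range and a general class of designs.

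The bias caused by dependent assignment is discussed by S\"avje et al.\ (2021). Owusu and Avila M\'arquez (2026) decompose it into products of interference and dependence terms and conduct a sensitivity analysis. Weighting by neighborhood assignment probabilities is also familiar (Aronow and Samii, 2017; Forastiere et al., 2021). Our identification step adapts these ideas, and the main novelty lies in the limit theory.

Several tools come from probability and statistical mechanics. Deriving normality from a zero-free region is classical; see Lebowitz et al.\ (2016), and Ghosh et al.\ (2017) for counts under strongly Rayleigh laws. Lemma \ref{lem:zero} combines the contraction of Asano (1970), in the Schur product form of Hinkkanen (1997), with an induction in the style of Dobrushin (1996). Lemma \ref{lem:var} extends the variance drop inequality for independent variables (Madiman and Barron, 2007). Its proof uses the coupling bound on eigenvalues of Chen (1998), and Caputo and Salez (2024) obtain related factorization inequalities from contraction.

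\paragraph{Paper organization}
Section \ref{sec:model} sets up the model, Section \ref{sec:id} treats identification, and Section \ref{sec:est} gives the asymptotic theory. Proofs and lemmas are in Appendices \ref{app:proofs} and \ref{app:lemmas}. Appendix \ref{app:inf} gives a conservative confidence interval.

\section{Model}\label{sec:model}

The units $N_n=\{1,\dots,n\}$ form a nonrandom undirected network $\bm A$. Let $N(i,s)$ be the set of units within path distance $s$ of $i$, including $i$. The IV vector $\bm Z\in\{0,1\}^n$ has a known law, called the \emph{design}, and is the only source of randomness. Unit $i$ has nonrandom potential treatments $D_i(\bm z)\in\{0,1\}$ and reduced-form potential outcomes $y_i(\bm z)\in\mathbb R$, defined for all $\bm z\in\{0,1\}^n$. We observe $D_i=D_i(\bm Z)$ and $Y_i=y_i(\bm Z)$. For $z\in\{0,1\}$, put
\[
Y_i^z=y_i(z,\bm Z_{-i}),\qquad D_i^z=D_i(z,\bm Z_{-i}).
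\]
The letter $X$ stands for either $Y$ or $D$, so $X_i=X_i^z$ when $Z_i=z$.

The instrumental exposure $T_i$ is a function of $(Z_j:j\in N(i,K)\setminus\{i\})$, where $K\ge0$ is fixed. It is chosen by the researcher and may be misspecified. We fix an exposure value $t$ and a nonrandom subpopulation $S_n\subseteq N_n$, and write $m=|S_n|$ and $q_i=\Pr[T_i=t]$. Sums over $i$ run over $S_n$ unless indicated otherwise. Constants do not depend on $n$, and $C$ may change from line to line.

\begin{assumption}[Bounded outcome]\label{as:bdd}
$|y_i(\bm z)|\le\bar y$ for all $i\in S_n$ and all $\bm z$.
\end{assumption}

Let $\F_{i,s}=\sigma(Z_j:j\in N(i,s)\setminus\{i\})$ and $\F_{i,\infty}=\sigma(\bm Z_{-i})$. Interference from beyond distance $s$ is measured by
\[
\theta_{n,s}=\max_{i\in S_n}\ \max_{z\in\{0,1\}}\ \max_{X\in\{Y,D\}}\E\bigl(X_i^z-\E[X_i^z\mid\F_{i,s}]\bigr)^2 .
\]
This is nonincreasing in $s$, and $\theta_{n,\infty}=0$. HY use the largest expected absolute change $\theta^{\ADE}_{n,s}$ caused by redrawing the IVs outside $N(i,s)$. With independent IVs, Jensen's inequality gives $\Pr[Z_i=z]\,\E|X_i^z-\E[X_i^z\mid\F_{i,s}]|\le\theta_{n,s}^{\ADE}$. Hence $\theta_{n,s}\le C\theta^{\ADE}_{n,s}$ under their assumptions.

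\section{Identification}\label{sec:id}

\subsection{Causal parameters and estimands}

Let $\mathcal C_i=\bm 1\{D_i^1>D_i^0\}$ indicate a complier. The target is HY's parameter
\[
\LADE=\frac{\sum_i\E[(Y_i^1-Y_i^0)\mathcal C_i\mid T_i=t]}{\sum_i\E[\mathcal C_i\mid T_i=t]},
\]
whose definition makes sense under any design. The intention-to-treat effects are $\tau^X=m^{-1}\sum_i\E[X_i^1-X_i^0\mid T_i=t]$. We keep HY Assumptions 3.2--3.4.

\begin{assumption}[Relevance, monotonicity, restricted interference]\label{as:comp}
$m^{-1}\sum_i\E[\mathcal C_i\mid T_i=t]\ge c$ for a constant $c>0$. For each $i\in S_n$, almost surely on $\{T_i=t\}$, we have $D_i^1\ge D_i^0$, and $D_i^1=D_i^0$ implies $Y_i^1=Y_i^0$.
\end{assumption}

Define the local propensity $e_{i,s}=\Pr[Z_i=1\mid T_i,\F_{i,s}]$, which is determined by the design. Choose an integer radius $r\ge0$ and set
\[
w_i^1=\frac{\bm 1\{Z_i=1,T_i=t\}}{q_i\,e_{i,r}},\qquad
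w_i^0=\frac{\bm 1\{Z_i=0,T_i=t\}}{q_i\,(1-e_{i,r})}.
\]

\begin{assumption}[Overlap]\label{as:over}
For a constant $c>0$ and all $i\in S_n$, $q_i\ge c$, and $c\le e_{i,r}\le1-c$ almost surely on $\{T_i=t\}$.
\end{assumption}

Our estimands are $\mu^X(z)=m^{-1}\sum_i\E[w_i^zX_i]$ and $\ADE^X=\mu^X(1)-\mu^X(0)$. When $r=0$, we have $\E[w_i^zX_i]=\E[X_i\mid Z_i=z,T_i=t]$, so $\ADE^Y$ and $\ADE^D$ are HY's estimands ADEY and ADED.

\subsection{Local average direct effect}

The identification error is governed by
\begin{equation}\label{eq:beta}
\beta_n=\frac1m\sum_i\ \inf_{\max\{r,K\}\le s\le\infty}\Bigl\{\theta_{n,s}^{1/2}+\theta_{n,r}^{1/2}\,\|e_{i,s}-e_{i,r}\|_2\Bigr\},
\end{equation}
where $\|\cdot\|_2$ is the $L^2$ norm.

\begin{theorem}\label{thm:id}
Under Assumptions \ref{as:bdd} and \ref{as:over}, for any design, $|\ADE^X-\tau^X|\le2c^{-2}\beta_n$. If Assumption \ref{as:comp} also holds, then $\ADE^Y/\ADE^D=\LADE$ when $\beta_n=0$, and $\ADE^Y/\ADE^D=\LADE+O(\beta_n)$ when $\beta_n\to0$.
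\end{theorem}

Taking $s=\infty$ in \eqref{eq:beta} shows that identification is exact in two cases. One is local interference, $\theta_{n,r}=0$, with an arbitrary design. The other is a local design, $e_{i,\infty}=e_{i,r}$, with arbitrary interference. HY Theorem 3.1 is the second case with $r=0$.

\begin{example}[Stratification]\label{ex:strata}
Let $\bm A$ consist of linked pairs $\{i,j(i)\}$, each inside a stratum of even size $\kappa$. Half of each stratum is assigned at random. Let $T_i$ be constant, $D_i=Z_i$ and $Y_i=D_{j(i)}$, so that $\LADE=0$. With $r=0$, the Wald ratio is
\[
\frac{\kappa/2-1}{\kappa-1}-\frac{\kappa/2}{\kappa-1}=-\frac1{\kappa-1}.
\]
With $r=1$ and $\kappa\ge4$, we have $e_{i,1}\in[1/3,2/3]$ and the ratio is exactly zero. If $\kappa=2$, overlap at $r=1$ fails. The data are then identical to those from $Y_i=1-D_i$, for which $\LADE=-1$, so no method can identify the parameter.
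\end{example}

\section{Estimation and Asymptotic Theory}\label{sec:est}

\subsection{Estimators}

We use
\[
\widehat\mu^X(z)=\frac{\sum_iw_i^zX_i}{\sum_iw_i^z},\qquad
\widehat{\ADE}{}^X=\widehat\mu^X(1)-\widehat\mu^X(0),\qquad
\widehat{\LADE}=\frac{\widehat{\ADE}{}^Y}{\widehat{\ADE}{}^D},
\]
with an arbitrary value if a denominator vanishes. If $r=0$ and the pairs $(Z_i,T_i)$ are identically distributed over $S_n$, the probabilities cancel and these are exactly HY's estimators.

\subsection{Assignment designs}

Write $|\bm x-\bm x'|$ for Hamming distance. Let $W_1$ be the smallest expected Hamming distance over all couplings of two laws.

\begin{assumption}[Design]\label{as:design}
There are constants $b\in\mathbb N$, $L\ge1$ and $\rho>0$, and for each $n$ a finite binary random vector $\bm H=(H_a)$, with the following properties. Each $Z_j$ is a function of a subvector $\bm H_{G_j}$, where $|G_j|\le b$ and each index $a$ lies in at most $b$ of the sets $G_j$. Moreover:
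\begin{enumerate}
\item[(i)] $\E\prod_a(1+\zeta_aH_a)\ne0$ for all complex $\zeta_a$ with $\max_a|\zeta_a|\le\rho$.
\item[(ii)] For every index set $B$ and all $\bm x,\bm x'$ in the support of $\bm H_B$,
\[
W_1\bigl(\mathrm{Law}(\bm H\mid\bm H_B=\bm x),\ \mathrm{Law}(\bm H\mid\bm H_B=\bm x')\bigr)\le L|\bm x-\bm x'|.
\]
\end{enumerate}
\end{assumption}

The vector $\bm H$ collects the primitive draws of the experiment, and often $\bm H=\bm Z$. Condition (i) concerns only the moment generating functions of linear statistics of $\bm H$. Condition (ii) says that changing one draw disturbs a bounded number of others on average. It is a form of coupling independence (Chen and Zhang, 2023).

A binary vector is \emph{strongly Rayleigh} if $\E\prod_ax_a^{H_a}\neq0$ whenever every $x_a$ has positive imaginary part.

\begin{proposition}\label{prop:designs}
Conditions (i) and (ii) hold with $L=2$ in the following cases.
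\begin{enumerate}
\item[(a)] $\bm H$ is strongly Rayleigh. One may take $\rho=1/2$.
\item[(b)] $\Pr[\bm H=\bm h]\propto\exp(\sum_a\alpha_ah_a+\sum_{a<a'}J_{aa'}h_ah_{a'})$, each index takes part in at most $d$ nonzero interactions, and $\max|J_{aa'}|\le J_0$. The constants $J_0,\rho>0$ depend only on $d\ge1$.
\end{enumerate}
\end{proposition}

Independent Bernoulli variables are strongly Rayleigh. So are such variables conditioned on their sum, and independent concatenations of strongly Rayleigh vectors (Borcea et al., 2009). Thus (a) covers complete, stratified and matched-pair randomization, whatever the sizes of the strata and their position in the network.

Taking $\bm H\ne\bm Z$ adds positively dependent designs. Examples are IVs built from overlapping shared shocks, and cluster or two-stage designs with bounded clusters and a strongly Rayleigh first stage. For the latter, generate each cluster's second stage from boundedly many independent Bernoulli variables and append them to $\bm H$.

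\subsection{Asymptotic properties}

Let $m\to\infty$. Define
\[
\nu_{i,s}=\max_{j\in N(i,s)}|N(j,s)|,\qquad
M_s=\sup_n\Bigl(\frac1m\sum_i\nu_{i,s}^2\Bigr)^{1/2},\qquad
\theta_s=\sup_n\theta_{n,s}.
\]

\begin{assumption}[ANI]\label{as:ani}
$M_s<\infty$ for every $s$, and there are integers $0\le s_0<s_1<\cdots$ such that $\sum_{l\ge0}(M_{s_{l+1}}\theta_{s_l})^{1/2}<\infty$.
\end{assumption}

\begin{assumption}[Radius]\label{as:rad}
Either $r$ is fixed, or $r=r_n\to\infty$ and, for some fixed $s_*$, $m^{-1}\sum_i\nu_{i,r}\,\E(e_{i,r}-e_{i,s_*})^2\to0$.
\end{assumption}

Assumption \ref{as:ani} permits unbounded degrees. Assumption \ref{as:rad} involves only known quantities. Put $\lambda=\ADE^Y/\ADE^D$ and
\[
V_i^X=w_i^1\{X_i-\mu^X(1)\}-w_i^0\{X_i-\mu^X(0)\},\qquad
V_i^{\LADE}=\frac{V_i^Y-\lambda V_i^D}{\ADE^D}.
\]
Let $\sigma_n^X$ and $\sigma_n^{\LADE}$ be the standard deviations of $m^{-1/2}\sum_iV_i^X$ and $m^{-1/2}\sum_iV_i^{\LADE}$.

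\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:bdd}, \ref{as:over} and \ref{as:design}--\ref{as:rad} hold.
\begin{enumerate}
\item[(i)] For $X\in\{Y,D\}$, $\sigma_n^X=O(1)$ and $\widehat{\ADE}{}^X-\ADE^X=O_P(m^{-1/2})$. If $1/\sigma_n^X=O(1)$, then
\[
\frac{\sqrt m\,(\widehat{\ADE}{}^X-\ADE^X)}{\sigma_n^X}\stackrel d\to\mathrm{Normal}(0,1).
\]
\item[(ii)] Suppose also that Assumption \ref{as:comp} holds and $\sqrt m\,\beta_n\to0$. Then $\sigma_n^{\LADE}=O(1)$ and $\widehat{\LADE}-\LADE=O_P(m^{-1/2})$. If $1/\sigma_n^{\LADE}=O(1)$, then
\[
\frac{\sqrt m\,(\widehat{\LADE}-\LADE)}{\sigma_n^{\LADE}}\stackrel d\to\mathrm{Normal}(0,1).
\]
\end{enumerate}
\end{theorem}

The conditions on $r$ and $\beta_n$ can be verified in the leading cases.

\begin{corollary}\label{cor:cases}
Under Assumptions \ref{as:bdd} and \ref{as:ani}, both Assumption \ref{as:rad} and $\sqrt m\,\beta_n\to0$ hold in each of the following cases.
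\begin{enumerate}
\item[(a)] $r$ is fixed and $\theta_r=0$.
\item[(b)] $r$ is fixed and $e_{i,\infty}=e_{i,r}$ for all $i\in S_n$. This includes independent IVs with $r=0$, Markov random fields on $\bm A$ with $r=1$, and independently randomized clusters of network diameter at most $r$.
\item[(c)] $r=0$, and the design is completely randomized, or stratified with smallest stratum size $\kappa_n\ge cm$.
\item[(d)] The design is stratified with smallest stratum size $\kappa_n$, and $r_n\to\infty$ satisfies $m\theta_{r_n}\to0$ and $\max_{j\in N_n}|N(j,r_n)|=o(\kappa_n)$.
\end{enumerate}
\end{corollary}

Case (c) validates HY's own estimator under complete randomization. For case (d), consider polynomial neighborhood growth and exponentially decaying interference. Then $r_n$ can be of order $\log m$, so strata whose size is a power of $\log m$ suffice. By Example \ref{ex:strata}, the estimator with $r=0$ can have a first-order bias even with strata of order $\sqrt m$.

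Both parts of the design assumption are needed.

\begin{proposition}\label{prop:nec}
If either (i) or (ii) is deleted from Assumption \ref{as:design}, the normal limit in Theorem \ref{thm:main}(i) can fail. This is so even with $\bm H=\bm Z$, $r=0$, full compliance, degrees at most two, and exponentially decaying $\theta_s$.
\end{proposition}

\begin{remark}[Decay rates]
Let $S_n=N_n$ and let the variances be of order one. Suppose that $|N(i,s)|$ is of order $\min\{k_s,n\}$ and that the interference coefficients are of order $k_s^{-\gamma}$. HY Assumption 4.7 requires radii $s=s(n)$ with $k_s=o(\sqrt n)$ and $\theta^{\ADE}_{n,\lfloor s/2\rfloor}=o(1/n)$. This forces $\gamma>2$ for polynomial $k_s$ and $\gamma>4$ for exponential $k_s$. Assumption \ref{as:ani} holds for all $\gamma>1$, with $s_l=2^l$ and $s_l=l$ respectively. The two sets of conditions are not nested in every regime, because HY count only neighbors in $S_n$ and allow diverging variances.
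\end{remark}

\begin{remark}[Indirect effects]
Take $T_i$ constant and replace $y_i$ by $\sum_{j\in\mathcal E_i}y_j$, where $\mathcal E_i$ is HY's interference set and the sum is bounded. The LADE then becomes their local average indirect effect, and HY Assumptions 3.5--3.7 imply Assumption \ref{as:comp}. With $\theta_{n,s}$ computed for this sum, Theorems \ref{thm:id} and \ref{thm:main} extend HY Theorems 3.2 and 4.4 to dependent designs.
\end{remark}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:id}}

Fix $i$ and $s\ge\max\{r,K\}$. Let $\mathcal G=\sigma(T_i)\vee\F_{i,r}\subseteq\F_{i,s}$. The variable $\omega=\bm 1\{T_i=t\}/(q_ie_{i,r})$ is $\mathcal G$-measurable and bounded by $c^{-2}$. With $\bar X_s=\E[X_i^1\mid\F_{i,s}]$,
\begin{align*}
\E[w_i^1X_i]-\E[X_i^1\mid T_i=t]
&=\E[\omega(Z_i-e_{i,r})X_i^1]\\
&=\E[\omega(Z_i-e_{i,r})(X_i^1-\bar X_s)]+\E[\omega(e_{i,s}-e_{i,r})(\bar X_s-\bar X_r)].
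\end{align*}
In the last term we conditioned on $\F_{i,s}$ and then subtracted $\bar X_r$. This is allowed because $\omega\bar X_r$ is $\mathcal G$-measurable and $\E[e_{i,s}\mid\mathcal G]=e_{i,r}$. Since $\|\bar X_s-\bar X_r\|_2^2\le\theta_{n,r}$, the display is at most $c^{-2}\{\theta_{n,s}^{1/2}+\theta_{n,r}^{1/2}\|e_{i,s}-e_{i,r}\|_2\}$ in absolute value. The arm $z=0$ is symmetric. Taking the infimum over $s$ and averaging proves the first claim.

Under Assumption \ref{as:comp}, $D_i^1-D_i^0=\mathcal C_i$ and $Y_i^1-Y_i^0=(Y_i^1-Y_i^0)\mathcal C_i$ on $\{T_i=t\}$, as in HY. Hence $\LADE=\tau^Y/\tau^D$, with $\tau^D\ge c$ and $|\tau^Y|\le2\bar y$. The remaining claims follow. \qed

\subsection{Proof of Proposition \ref{prop:designs}}

\paragraph{Case (a).} We use two published facts about a strongly Rayleigh vector $\bm H$. It is a subvector of a strongly Rayleigh vector with constant sum (Borcea et al., 2009, Theorem 4.2). Its laws given $H_a=0$ and given $H_a=1$ can be coupled to differ in at most one coordinate besides $a$ (Pemantle and Peres, 2014, Proposition 2.2).

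Let $g$ be the generating polynomial of the larger vector, homogeneous of degree $k$. If $|\zeta_a|\le1/2$, then $x_a=1+\zeta_a$ has positive real part. Therefore
\[
\E\prod_a(1+\zeta_aH_a)=g(\bm x,\bm 1)=\mathrm i^{-k}g(\mathrm i\bm x,\mathrm i\bm 1)\ne0,
\]
which is (i).

For (ii), take $\varepsilon\in(0,1)$ and any $\bm x\in\{0,1\}^B$, and define the law $P_{\bm x}^\varepsilon(\bm h)\propto\Pr[\bm H=\bm h]\varepsilon^{|\bm h_B-\bm x|}$. It is strongly Rayleigh, since the variables of the generating polynomial have only been rescaled by positive numbers. Suppose that $\bm x$ and $\bm x'$ differ only at $a$. If $H_a$ is degenerate, then $P_{\bm x}^\varepsilon=P_{\bm x'}^\varepsilon$. Otherwise both are mixtures of the same two conditional laws given $H_a$, and so their $W_1$ distance is at most $2$. The triangle inequality gives $W_1(P_{\bm x}^\varepsilon,P_{\bm x'}^\varepsilon)\le2|\bm x-\bm x'|$ in general. For $\bm x,\bm x'$ in the support, let $\varepsilon\to0$.

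\paragraph{Case (b).} Let $\E_0$ refer to the product law with $J=0$, which satisfies (i) with radius $1/2$. The expectation in (i) is a positive multiple of
\[
\E_0\exp\Bigl(\sum_aH_a\log(1+\zeta_a)+\sum_{a<a'}J_{aa'}H_aH_{a'}\Bigr).
\]
By Lemma \ref{lem:zero} with $k=d+1$, it is nonzero when $\rho$ and $J_0$ are small enough.

For (ii) we use Dobrushin's comparison argument. Take $J_0\le2/d$, so that flipping an interacting coordinate changes a single-site conditional probability by at most $1/(2d)$. Run Gibbs samplers for the two conditional laws, updating the same random coordinate outside $B$ with an optimal coupling. A stationary law of the joint chain couples the two conditional laws. Its disagreement probabilities satisfy $p_a\le(2d)^{-1}\sum_{a':J_{aa'}\ne0}p_{a'}$ for $a\notin B$, where $J$ is extended symmetrically. Summing gives $\sum_ap_a\le|\bm x-\bm x'|+\frac12\sum_ap_a$, which is (ii) with $L=2$. \qed

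\subsection{Proof of Theorem \ref{thm:main}}

If $r$ is fixed, set $s_*=r$. In either case $s_*\le r$ for large $n$. By dropping initial terms of $(s_l)$, assume $s_0\ge\max\{K,s_*\}$. Let $\tilde w_i^z$ be the weights with $e_{i,s_*}$ in place of $e_{i,r}$. Since $e_{i,s_*}=\E[e_{i,r}\mid T_i,\F_{i,s_*}]$, overlap also holds at radius $s_*$, and $\tilde w_i^z\le c^{-2}$.

For the moment, also allow $X\equiv1$. For $s\ge s_0$, the variable $\tilde w_i^z\E[X_i^z\mid\F_{i,s}]$ is a function of $\bm Z_{N(i,s)}$. It approximates $\tilde w_i^zX_i=\tilde w_i^zX_i^z$ with mean squared error at most $c^{-4}\theta_s$. Thus $(\tilde w_i^zX_i)$ is quasi-local in the sense of Lemma \ref{lem:clt}. So are linear combinations of these arrays with bounded nonrandom coefficients.

We claim that $U_i=(w_i^z-\tilde w_i^z)X_i$ satisfies
\begin{equation}\label{eq:swap}
\sd\Bigl(m^{-1/2}\sum_iU_i\Bigr)\to0 .
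\end{equation}
For fixed $r$, $U_i=0$. Otherwise the preceding argument shows that $U_i$ satisfies \eqref{eq:ql} at all radii $s\ge r$. Also $|U_i|\le C|e_{i,r}-e_{i,s_*}|$. Apply Lemma \ref{lem:var} to $\E[U_i\mid\bm Z_{N(i,r)}]$ and Lemma \ref{lem:clt}(a) to the remainder. The left side of \eqref{eq:swap} is then at most
\[
C\Bigl(\frac1m\sum_i\nu_{i,r}\E(e_{i,r}-e_{i,s_*})^2\Bigr)^{1/2}+CR(r),
\]
with $R$ as in \eqref{eq:R}. Both terms tend to zero.

Because $\E w_i^z=1$, Lemma \ref{lem:clt}(b) and \eqref{eq:swap} give
\[
\frac1m\sum_iw_i^z=1+O_P(m^{-1/2}),\qquad \frac1m\sum_iw_i^z\{X_i-\mu^X(z)\}=O_P(m^{-1/2}).
\]
The second average divided by the first is $\widehat\mu^X(z)-\mu^X(z)$. Hence
\begin{equation}\label{eq:lin}
\widehat{\ADE}{}^X-\ADE^X=\frac1m\sum_iV_i^X+O_P(m^{-1}).
\end{equation}
Let $\tilde V_i^X$ be $V_i^X$ with $\tilde w_i^z$ in place of $w_i^z$ and the same constants $\mu^X(z)$. Since $\sum_i\E V_i^X=0$, \eqref{eq:swap} shows that $m^{-1/2}\sum_iV_i^X$ differs from $m^{-1/2}\sum_i(\tilde V_i^X-\E\tilde V_i^X)$ by $o(1)$ in $L^2$. Lemma \ref{lem:clt}(b) now proves (i).

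For (ii), Theorem \ref{thm:id} gives $\ADE^D\ge c/2$ for large $n$, $\lambda=O(1)$, and $\lambda-\LADE=o(m^{-1/2})$. By \eqref{eq:lin},
\[
\widehat{\LADE}-\lambda=\frac{\widehat{\ADE}{}^Y-\lambda\widehat{\ADE}{}^D}{\widehat{\ADE}{}^D}=\frac1m\sum_iV_i^{\LADE}+O_P(m^{-1}).
\]
As $V_i^{\LADE}$ combines $V_i^Y$ and $V_i^D$ with bounded coefficients, the argument for (i) applies to it. \qed

\subsection{Proof of Corollary \ref{cor:cases}}

In (a) and (b), $r$ is fixed and $\beta_n=0$. For the other cases, let $i$'s stratum have size $\kappa\ge\kappa_n$ and assigned fraction $p_i$. Let $s\ge K$ satisfy $|N(i,s)|\le\kappa_n/2$. Suppose that $N(i,s)\setminus\{i\}$ contains $k$ members of the stratum, of which $k_1$ are assigned. Then $e_{i,s}-p_i=-(k_1-kp_i)/(\kappa-k)$, and the hypergeometric variable $k_1$ has variance at most $k/4$. For $s'\le s$, $e_{i,s'}$ is a conditional expectation of $e_{i,s}$, so
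\begin{equation}\label{eq:hyp}
\E(e_{i,s}-e_{i,s'})^2\le\E(e_{i,s}-p_i)^2\le|N(i,s)|/\kappa_n^2 .
\end{equation}

In (d), \eqref{eq:hyp} bounds the average in Assumption \ref{as:rad} by $\max_j|N(j,r_n)|^2/\kappa_n^2\to0$. Taking $s=r_n$ in \eqref{eq:beta} gives $\beta_n\le\theta_{r_n}^{1/2}=o(m^{-1/2})$.

In (c), assume $s_0\ge K$ and fix $\varepsilon\in(0,1/2)$. Let $f_l$ be the fraction of $i\in S_n$ with $\nu_{i,s_l}>\varepsilon\kappa_n$. Then $f_l\le\min\{1,M_{s_l}/(\varepsilon\kappa_n)\}$. In \eqref{eq:beta}, use for each $i$ the largest $s_l$ with $\nu_{i,s_l}\le\varepsilon\kappa_n$. If every $l$ qualifies, let $l\to\infty$, and if none does, bound the summand by a constant. By \eqref{eq:hyp},
\[
\beta_n\le C(\varepsilon/\kappa_n)^{1/2}+Cf_0+\sum_l\theta_{s_l}^{1/2}f_{l+1}.
\]
Here $f_0=O(1/\kappa_n)$. The last sum is at most $(\varepsilon\kappa_n)^{-1/2}\sum_l(M_{s_{l+1}}\theta_{s_l})^{1/2}f_{l+1}^{1/2}$, which is $o(\kappa_n^{-1/2})$ by dominated convergence. Thus $\limsup\sqrt m\,\beta_n\le C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. \qed

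\subsection{Proof of Proposition \ref{prop:nec}}

Take $S_n=N_n$, $T_i$ constant and $D_i=Z_i$, and write $\xi_j=2Z_j-1$. In both examples $e_{i,0}=1/2$.

\paragraph{Without (i).} We use rerandomization, whose limits are known to be non-normal (Li et al., 2018). Let the network be empty, and let $Y_i=v_i$, where half of the $v_i$ equal $1$ and half equal $-1$. Let $\bm Z$ be uniform on $\{|\sum_jv_j\xi_j|\le\sqrt n\}$.

Relabel the two values of $Z_j$ wherever $v_j=-1$. The constraint then says that the number of ones lies in an interval. Given $\bm Z_B=\bm x$, the free coordinates are exchangeable, and their sum is binomial restricted to an interval. Replacing $\bm x$ by $\bm x'$ shifts that interval by at most $|\bm x-\bm x'|$. By log-concavity of the binomial law, the quantile coupling changes the sum by at most this amount. Placing the ones on nested uniform subsets proves (ii) with $L=2$.

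Here $\ADE^Y=0$ and $V_i^Y=2v_i\xi_i$. The estimator satisfies $\sqrt n\,\widehat{\ADE}{}^Y=2n^{-1/2}\sum_iv_i\xi_i+o_P(1)$. This has a nondegenerate limit supported on $[-2,2]$, and $\sigma_n^Y$ converges to the standard deviation of that limit.

\paragraph{Without (ii).} Let $n=k2^k$ with $k\ge2$, and let the network consist of $2^k$ disjoint paths of $k$ units. Draw a fair sign $\Xi$. Given $\Xi$, assign the paths independently, each uniformly subject to $\prod_{j\in\text{path}}\xi_j=\Xi$. For $|\zeta_j|\le1/2$, we have $1+\zeta_jZ_j=(1+\zeta_j/2)(1+u_j\xi_j)$, where $u_j=\zeta_j/(2+\zeta_j)$ has modulus at most $1/3$. Moreover,
\[
\E\prod_j(1+u_j\xi_j)=\E\prod_{\text{paths}}\Bigl(1+\Xi\prod_{j\in\text{path}}u_j\Bigr)
\]
is within $\exp\{(2/3)^k\}-1<1$ of one. So (i) holds.

Let $Y_i=2^{-k/4}D_i\prod_j(2D_j-1)$, with the product over $i$'s path. Then $\theta_{n,s}\le2^{-k/2}\bm 1\{s<k\}\le2^{-s/2}$ and $M_s\le2s+1$, so Assumption \ref{as:ani} holds. The observed outcome is $2^{-k/4}Z_i\Xi$. Therefore $\ADE^Y=0$, $(\sigma_n^Y)^2\sim n2^{-k/2}\to\infty$, and the standardized estimator converges in law to a fair sign. \qed

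\section{Lemmas}\label{app:lemmas}

Call a finite family of functions $g_i(\bm H_{B_i})$ \emph{$k$-local} if $|B_i|\le k$ for all $i$ and each index $a$ belongs to at most $k$ of the sets $B_i$. Functions defined only on the support of $\bm H_{B_i}$ are extended by zero.

\begin{lemma}\label{lem:zero}
Let $\bm H$ satisfy Assumption \ref{as:design}(i). For each integer $k\ge1$ there is $u_0=u_0(\rho,k)>0$ such that $\E\exp(\sum_ig_i)\ne0$ for every complex-valued $k$-local family with $|g_i|\le u_0$.
\end{lemma}

\begin{proof}
For a complex vector $\bm x$, define the linear functional
\[
\E_{\bm x}f=\sum_{\bm h}f(\bm h)\prod_ax_a^{h_a}(1-x_a)^{1-h_a}.
\]
Then $Q(\bm x)=\E_{\bm x}\exp(\sum_ig_i)$ is the multiaffine polynomial that agrees with $\exp(\sum_ig_i)$ on binary vectors.

\emph{Step 1: $Q(\bm x)\ne0$ if $\max_a|x_a|\le1/\rho$.} We have $\E_{\bm x}1=1$, and $\E_{\bm x}$ factorizes over functions of disjoint sets of coordinates. If $f$ depends on $p$ coordinates, then $|\E_{\bm x}f|\le(1+2/\rho)^p\max|f|$.

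Join $i$ and $i'$ when $B_i\cap B_{i'}\ne\emptyset$. Closed neighborhoods in this graph have at most $d=k^2$ elements. Choose $u_0$ so that
\[
\eta:=(e^{u_0}-1)(1+2/\rho)^k\,2^dd^2\le1/3 .
\]
Put $f_i=e^{g_i}-1$ and $Q_U=\E_{\bm x}\prod_{i\in U}(1+f_i)$. We show by induction on $|U|$ that $|Q_U|\ge|Q_{U\setminus\{i\}}|/2$ for every $i\in U$. Since $Q_\emptyset=1$, this proves Step 1.

Expand the product over subsets of $U$, and group the subsets containing $i$ by their connected component $\Gamma\ni i$. With $\Gamma^+$ denoting the closed neighborhood of $\Gamma$,
\[
Q_U=Q_{U\setminus\{i\}}+\sum_{\substack{\Gamma\subseteq U\text{ connected}\\ i\in\Gamma}}\E_{\bm x}\Bigl[\prod_{j\in\Gamma}f_j\Bigr]\,Q_{U\setminus\Gamma^+}.
\]
The set $U\setminus\Gamma^+$ arises from $U\setminus\{i\}$ by at most $d|\Gamma|$ deletions. The induction hypothesis therefore gives $|Q_{U\setminus\Gamma^+}|\le2^{d|\Gamma|}|Q_{U\setminus\{i\}}|$. There are at most $d^{2p}$ connected sets of size $p$ containing $i$, since each is the range of a walk of length $2(p-1)$ from $i$. The sum is thus at most $|Q_{U\setminus\{i\}}|\sum_{p\ge1}\eta^p\le|Q_{U\setminus\{i\}}|/2$ in modulus, which completes the induction.

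\emph{Step 2: contraction.} Write $\bm x^W=\prod_{a\in W}x_a$ and $Q(\bm x)=\sum_W\gamma_W\bm x^W$. Let $\alpha_W=\E\bm H^W$, so that $P(\bm\zeta)=\sum_W\alpha_W\bm\zeta^W$ is the polynomial in Assumption \ref{as:design}(i). Then
\[
\E\exp\Bigl(\sum_ig_i\Bigr)=\E Q(\bm H)=\sum_W\alpha_W\gamma_W .
\]

Asano's observation is the following. If $c_0+c_1\zeta+c_2x+c_3\zeta x\ne0$ for all $|\zeta|,|x|\le1$, then $c_0+c_3v\ne0$ for all $|v|\le1$. Indeed, $c_0\ne0$. If $c_3\ne0$, then setting $\zeta=x$ gives a quadratic with both roots outside the closed unit disc, so $|c_0/c_3|>1$.

By Step 1, $P(\rho\bm\zeta)Q(\bm x/\rho)$ has no zero in the closed unit polydisc. Apply the observation to each pair $(\zeta_a,x_a)$ in turn, holding the other variables fixed. The result is $\sum_W\alpha_W\gamma_W\bm v^W$, which therefore has no zero in the closed unit polydisc. Set $\bm v=\bm 1$.
\end{proof}

\begin{lemma}\label{lem:local}
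Let Assumption \ref{as:design}(i) hold and fix $k$. Let $F=\sum_i(g_i-\E g_i)$ for a $k$-local family of at most $m$ uniformly bounded real functions. Then, for each real $v$,
\[
\E e^{\mathrm ivF/\sqrt m}-e^{-v^2\Var(F)/(2m)}\to0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:zero}, $\E e^{uF}$ has no zero in a closed disc $|u|\le u_1$, where $u_1>0$ does not depend on $n$. It has an analytic logarithm $\psi$ there, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\Var F$. As $|F|\le Cm$, we have $\operatorname{Re}\psi\le Cm$ on the disc. By the Borel--Carath\'eodory inequality, the $p$-th Taylor coefficient of $\psi$ has modulus at most $2Cmu_1^{-p}$. Hence $|\psi(u)-u^2\Var(F)/2|\le Cm|u|^3$ for $|u|\le u_1/2$. Take $u=\mathrm iv/\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:var}
Under Assumption \ref{as:design}, for every $s$ and all real functions $g_i$ of $\bm Z_{N(i,s)}$,
\[
\Var\Bigl(\sum_ig_i\Bigr)\le bL\sum_i\nu_{i,s}\Var(g_i).
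\]
\end{lemma}

\begin{proof}
Each $g_i$ is a function of $\bm H_{B_i}$, where $B_i=\bigcup_{j\in N(i,s)}G_j$. If $i\in N(j,s)$, then $\nu_{i,s}\ge|N(j,s)|$. So for every index $a$,
\begin{equation}\label{eq:pack}
\sum_{i:\,a\in B_i}\frac1{\nu_{i,s}}\le\sum_{j:\,a\in G_j}\ \sum_{i\in N(j,s)}\frac1{|N(j,s)|}\le b .
\end{equation}
For a function $f$ on the support of $\bm H$, let $\Lip(f)$ be its Lipschitz constant for Hamming distance. Let $\Pi_if=\E[f\mid\bm H_{B_i}]$ and $\Pi=\sum_i\nu_{i,s}^{-1}\Pi_i$. Assumption \ref{as:design}(ii) gives
\[
|\Pi_if(\bm h)-\Pi_if(\bm h')|\le L\Lip(f)\sum_{a\in B_i}|h_a-h_a'|.
\]
With \eqref{eq:pack}, this yields $\Lip(\Pi f)\le bL\Lip(f)$.

The operator $\Pi$ is self-adjoint on the finite-dimensional space of mean-zero functions in $L^2$. Its eigenfunctions there are nonconstant, so they have positive Lipschitz constants. Hence all its eigenvalues on that space are at most $bL$.

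Center the $g_i$ and put $F=\sum_ig_i$. By the Cauchy--Schwarz inequality,
\[
\E F^2=\sum_i\E[g_i\,\Pi_iF]\le\Bigl(\sum_i\nu_{i,s}\E g_i^2\Bigr)^{1/2}\bigl(\E[F\,\Pi F]\bigr)^{1/2}.
\]
The claim follows from $\E[F\,\Pi F]\le bL\,\E F^2$.
\end{proof}

For uniformly bounded functions $U_i$ of $\bm Z$, write $U_{i,s}=\E[U_i\mid\bm Z_{N(i,s)}]$. Call the array \emph{quasi-local} if
\begin{equation}\label{eq:ql}
\max_{i\in S_n}\E(U_i-U_{i,s})^2\le C\theta_s
\end{equation}
for all $s\ge s_0$. Under Assumption \ref{as:ani},
\begin{equation}\label{eq:R}
R(s):=\sum_{l:\,s_{l+1}>s}(M_{s_{l+1}}\theta_{s_l})^{1/2}\to0\qquad\text{as }s\to\infty .
\end{equation}

\begin{lemma}\label{lem:clt}
Let Assumptions \ref{as:design} and \ref{as:ani} hold.
\begin{enumerate}
\item[(a)] If $s\ge s_0$ and \eqref{eq:ql} holds at all radii from $s$ on, then $\sd(m^{-1/2}\sum_i(U_i-U_{i,s}))\le CR(s)$, with $C$ independent of $s$.
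\item[(b)] For a quasi-local array, let $\bar U_n=m^{-1/2}\sum_i(U_i-\E U_i)$ and $\sigma_n=\sd(\bar U_n)$. Then $\sigma_n=O(1)$. If $1/\sigma_n=O(1)$, then $\bar U_n/\sigma_n\stackrel d\to\mathrm{Normal}(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $M_s\ge1$, Assumption \ref{as:ani} implies $\theta_{s_l}\to0$. Hence, in $L^2$,
\[
U_i-U_{i,s}=\sum_{l:\,s_{l+1}>s}\bigl(U_{i,s_{l+1}}-U_{i,\max\{s,s_l\}}\bigr).
\]
The $l$-th term is a function of $\bm Z_{N(i,s_{l+1})}$ with second moment at most $C\theta_{s_l}$. By Lemma \ref{lem:var}, its sum over $i$ has variance at most $CmM_{s_{l+1}}\theta_{s_l}$. Apply Minkowski's inequality.

(b) Part (a) and Lemma \ref{lem:var} give $\sigma_n\le CM_{s_0}^{1/2}+CR(s_0)$. Now fix $s\ge s_0$ and $k\in\mathbb N$, and set
\[
F=\sum_{i:\,\nu_{i,s}\le k}(U_{i,s}-\E U_{i,s}).
\]
Lemma \ref{lem:var} applies to the omitted units, for which $m^{-1}\sum_i\nu_{i,s}\bm 1\{\nu_{i,s}>k\}\le M_s^2/k$. Together with (a), this gives
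\begin{equation}\label{eq:trunc}
\|\bar U_n-F/\sqrt m\|_2\le\delta:=C\{R(s)+M_s/\sqrt k\}.
\end{equation}
For the retained units, $|B_i|\le bk$, and by \eqref{eq:pack} each index lies in at most $bk$ of their sets $B_i$. So Lemma \ref{lem:local} applies to $F$. The maps $x\mapsto e^{\mathrm ivx}$ and $x\mapsto e^{-v^2x^2/2}$ are $|v|$-Lipschitz, and hence
\[
\limsup_n\bigl|\E e^{\mathrm iv\bar U_n}-e^{-v^2\sigma_n^2/2}\bigr|\le2|v|\delta .
\]
Letting $k\to\infty$ and then $s\to\infty$ shows that the left side is zero. Every subsequence has a further subsequence along which $\sigma_n$ converges to a positive limit, and L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Statistical Inference}\label{app:inf}

Lemma \ref{lem:var} also gives a feasible, though conservative, standard error. Let $\widehat V_i$ be $V_i^{\LADE}$ with $\mu^X(z)$, $\ADE^D$ and $\lambda$ replaced by their estimates. For a bandwidth $\bar s_n$, put
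\[
\widehat\sigma_n^2=\frac{bL}m\sum_i\nu_{i,\bar s_n}\widehat V_i^2 .
\]

\begin{proposition}
Let the conditions of Theorem \ref{thm:main}(ii) hold, including $1/\sigma_n^{\LADE}=O(1)$. Suppose that either $\bar s_n\to\infty$, or $\bar s_n=\bar s\ge\max\{r,K\}$ is fixed and $\theta_{\bar s}=0$. With $\Phi$ the standard normal distribution function, the interval $\widehat{\LADE}\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma_n/\sqrt m$ has asymptotic coverage at least $1-\alpha$. In the second case its length is $O_P(m^{-1/2})$.
\end{proposition}

\begin{proof}
Let $\tilde V_i$ be $V_i^{\LADE}$ with weights $\tilde w_i^z$. Suppose first that $\bar s_n\to\infty$, and fix $s\ge s_0$ and $k$. By \eqref{eq:swap}, \eqref{eq:trunc} and Lemma \ref{lem:var},
\[
\sigma_n^{\LADE}\le\Bigl(\frac{bL}m\sum_i\min\{\nu_{i,s},k\}\,\E\tilde V_i^2\Bigr)^{1/2}+\delta+o(1).
\]
The array $\min\{\nu_{i,s},k\}\tilde V_i^2$ is quasi-local, so its average differs from its mean by $o_P(1)$. Consistency of the estimates and Assumption \ref{as:rad} give $m^{-1}\sum_i(\widehat V_i-\tilde V_i)^2=o_P(1)$. Since $\nu_{i,s}\le\nu_{i,\bar s_n}$ for large $n$, we obtain $\sigma_n^{\LADE}\le\widehat\sigma_n+\delta+o_P(1)$. As $\delta$ can be made arbitrarily small, Theorem \ref{thm:main}(ii) gives the coverage.

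In the second case, $V_i^{\LADE}$ is almost surely a function of $\bm Z_{N(i,\bar s)}$. The same argument works with $s=\bar s$ and $\delta=CM_{\bar s}/\sqrt k$. Finally, $\widehat\sigma_n^2\le bLM_{\bar s}\max_i\widehat V_i^2=O_P(1)$.
\end{proof}

With a growing bandwidth, this interval can be longer than $m^{-1/2}$ by a diverging factor, which can be made to diverge arbitrarily slowly. We do not claim that it is efficient.

\end{document}
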